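# Asymptotically Sharp Communication Thresholds for Hybrid Distributed Gradient Descent under Clock Skew

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sample-and-hold distributed gradient descent in which each of $N$ agents broadcasts its block and resamples its partial gradient only when its own timer expires. For $\beta$-strongly convex, $K$-smooth objectives, a shared timer gives convergence whenever the maximum communication interval is below $2/K$. With separate timers and fixed $K>\beta$, we prove that the worst-case threshold is $(2\pi+o(1))/((K-\beta)\ln N)$ as $N\to\infty$. Over networks of any size in which each agent is coupled to at most $d$ others, it is $(4+o(1))/((K-\beta)\sqrt d)$ as $d\to\infty$. The divergent examples are very large quadratic problems whose timers have identical periods and arbitrarily small offsets. We also show that no time-invariant linear update law common to all agents removes the factor $\ln N$ from the communication cost.

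## I. Introduction

Large convex problems in learning, networking, and robotics are often solved by teams of agents that compute continuously and communicate occasionally. Hendrickson, Hustig-Schultz, Hale, and Sanfelice [1] modeled this process as a hybrid system. When a shared timer expires, every agent broadcasts its block of the decision variable and samples its partial gradient, which it holds until the next event. For a $\beta$-strongly convex, $K$-smooth objective, they proved exponential convergence when the maximum interval satisfies $\tau_{\max}<\beta^2/(3K^3)$. This condition does not involve the number $N$ of agents. They left heterogeneous timers and other update laws as future work.

In this paper, we determine how far their result extends when each agent performs the same two actions on its own timer. Messages remain instantaneous and reliable. The only new effect is that an agent may sample its gradient just before another agent broadcasts.

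We obtain three results. First, for fixed $K>\beta$, the largest $\tau_{\max}$ that guarantees convergence is asymptotic to
$$\frac{2\pi}{(K-\beta)\ln N}.$$
Thus no condition involving only $\beta$ and $K$ suffices, even if the timers have equal periods and arbitrarily small offsets. Second, if each agent is coupled to at most $d$ others and $N$ is unrestricted, the threshold is asymptotic to $4/((K-\beta)\sqrt d)$. Third, under such offsets, every time-invariant linear law common to all agents needs at least $\frac{K-\beta}{2\pi\beta}\ln\frac N{26}$ rounds per factor $e$ of asymptotic error reduction on worst-case quadratics. The law of [1] comes within a factor $2+o(1)$ of this bound.

The closest work is [1] and its extension [2], which treats Polyak-Łojasiewicz objectives and timing inaccuracies in a model with one timer. The classical theory of partially asynchronous gradient methods gives sufficient stepsizes that decrease polynomially with the dimension [3, Sec. 7.5]. Tight bounds on parallelism are known for a different model, with random coordinates and adversarial delays [4]. It has long been known that small desynchronization can destabilize a linear system [5], [6]. We are not aware of an earlier sharp threshold in the network size or degree for the present algorithm.

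Several ideas in our proofs have precedents. Triangular truncation of $N\times N$ matrices has norm asymptotic to $\frac1\pi\ln N$ [7], which produces logarithms in the rates of Gauss-Seidel and cyclic coordinate descent on quadratics [8], [9]. Those methods converge for every $N$. Here we need a nonlinear form of that estimate, and an unstable mode rather than a large norm. Our sparse example uses anticommuting matrices on a hypercube, as in Huang's signing [10]. The bound for other laws adapts Tannenbaum's gain-margin argument [11], which was applied to synchronous optimization in [12]. Numerical evidence that cyclic updates obstruct acceleration appears in [13].

Section II describes the problem and algorithm, Section III recalls hybrid terminology, and Section IV gives the model. Convergence is proved in Section V and the matching lower bounds in Section VI. Section VII evaluates the bounds numerically.

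## II. Problem Statement and Algorithm Overview

### A. Problem Formulation

The agents minimize $L:\mathbb R^n\to\mathbb R$. Agent $i\in[N]:=\{1,\dots,N\}$ owns the block $x_i\in\mathbb R^{n_i}$, and $\nabla_iL$ is the corresponding partial gradient.

**Assumption 1.** $L$ is $C^2$, and $\beta I\preceq\nabla^2L\preceq KI$ everywhere, where $0<\beta<K$. △

Let $x^*$ be the minimizer, and set
$$\mu=\frac{K+\beta}2,\qquad r=\frac{K-\beta}2,\qquad F(x)=\nabla L(x)-\mu x .$$
Then $F$ is $r$-Lipschitz. Distinct agents $i,l$ are *neighbors* if the Hessian block $\nabla^2_{il}L$ is not identically zero. We say that $L$ has *degree at most $d$* if each agent has at most $d$ neighbors. This always holds with $d=N-1$.

**Problem 1.** Given $\beta$, $K$, and either $N$ or $d$, find the largest $\tau_{\max}$ for which Algorithm 1 below always converges.

### B. Algorithmic Framework

The vector $\eta$ stores the latest broadcasts, and $g_i$ is the gradient held by agent $i$. Fix $0<\tau_{\min}\le\tau_{\max}$.

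> **Algorithm 1** (agent $i$)
>
> 1. While $\tau_i>0$, flow with $\dot x_i=-g_i$ and $\dot\tau_i=-1$.
> 2. When $\tau_i=0$, broadcast $\eta_i\leftarrow x_i$, sample $g_i\leftarrow\nabla_iL(\eta)$, reset $\tau_i$ to a value in $[\tau_{\min},\tau_{\max}]$, and return to step 1.

We call step 2 a *tick*, and the value of $\eta$ used in it a *snapshot*. If all agents broadcast together and then sample, we recover the algorithm of [1]. It is then gradient descent with stepsizes in $[\tau_{\min},\tau_{\max}]$, whose classical threshold is $2/K$.

## III. Hybrid System Preliminaries

Following [14], a hybrid system $(C,f,D,G)$ may flow by $\dot\xi=f(\xi)$ in $C$ and jump by $\xi^+\in G(\xi)$ from $D$. A solution $\phi(t,j)$ is indexed by ordinary time and jump count. It is *maximal* if it has no proper extension, and *complete* if its domain is unbounded.

The *hybrid basic conditions* ask that $C$ and $D$ be closed, that $f$ be continuous, and that $G$ be outer semicontinuous, locally bounded, and nonempty on $D$.

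## IV. Hybrid System Model

### A. Combined Hybrid System

The state of our system $\mathcal H$ is $\xi=(x,\eta,g,\tau)\in C:=\mathbb R^{3n}\times[0,\tau_{\max}]^N$. It flows by
$$\dot x=-g,\qquad\dot\eta=0,\qquad\dot g=0,\qquad\dot\tau_i=-1 .$$
The jump set is $D=\{\xi\in C:\min_i\tau_i=0\}$. A jump selects a nonempty set $S\subseteq\{i:\tau_i=0\}$ and applies
$$\eta_i^+=x_i,\qquad g_i^+=\nabla_iL(\eta^+),\qquad\tau_i^+\in[\tau_{\min},\tau_{\max}]\qquad(i\in S),$$
leaving the other components unchanged. A solution is *matched* if $\eta=x$ and $g=\nabla L(x)$ at $(0,0)$.

### B. Existence of Solutions

**Lemma 1.** *Under Assumption 1, $\mathcal H$ satisfies the hybrid basic conditions. Every maximal solution is complete and has at most $N(1+t/\tau_{\min})$ jumps by time $t$.*

*Proof:* The sets $C,D$ are closed and the flow map is affine. The graph of $G$ is a finite union, over $S$, of closed graphs of locally bounded maps, and $G$ is nonempty on $D$. Flow is possible from $C\setminus D$, jumps land in $C$, and affine flows do not escape in finite time. Finally, the ticks of each agent are at least $\tau_{\min}$ apart. ∎

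## V. Convergence Analysis

We first bound the effect of evaluating different blocks of $F$ at different snapshots. This controls the error in the held gradient, and a Lyapunov argument then gives convergence.

### A. Convergence Set

The target is $\mathcal A=\{x^*\}\times\{x^*\}\times\{0\}\times[0,\tau_{\max}]^N$, and $|\xi|_{\mathcal A}$ is the Euclidean distance to it. Throughout this section, $L$ satisfies Assumption 1 and has degree at most $d$. Put
$$\Lambda_m=\frac{\ln m}\pi+4,\qquad\Gamma=\min\Big\{\Lambda_N,\ \frac{\sqrt d}2+1\Big\}.$$
Our sufficient condition is
$$\frac1{\tau_{\max}}\ \ge\ r\Gamma+r\ln(\Gamma+2)+8K.\tag{1}$$

### B. Useful Properties of $\mathcal H$

**Lemma 2.** *Let $u^0,\dots,u^m\in\mathbb R^n$ with $m\ge1$. Put $\rho_l=\sum_{k=1}^m\|u_l^k-u_l^{k-1}\|$ and $\rho^2=\sum_l\rho_l^2$. For any indices $k(i)\in\{0,\dots,m\}$,*
$$\Big(\sum_{i=1}^N\|F_i(u^{k(i)})-F_i(u^0)\|^2\Big)^{1/2}\le r\rho\,\min\Big\{\Lambda_m,\ \frac{\sqrt d}2+1\Big\}.$$

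*Proof:* We may assume $\rho>0$.

*The degree bound.* Let $\bar u_l$ be the midpoint, by arc length, of the polygonal path $u_l^0,\dots,u_l^m$. Every point of this path is within $\rho_l/2$ of $\bar u_l$. The map $F_i$ depends only on the blocks of $i$ and its neighbors, and each block influences at most $d+1$ of these maps. Hence
$$\sum_i\|F_i(u^{k(i)})-F_i(\bar u)\|^2\le (d+1)r^2\rho^2/4 .$$
Also $\|F(\bar u)-F(u^0)\|\le r\rho/2$. The triangle inequality gives the constant $(\sqrt{d+1}+1)/2\le\sqrt d/2+1$.

*The logarithmic bound.* Call a sequence $y_0=0,y_1,\dots,y_m$ *admissible* if there are weights $w_q\ge0$, of sum at most one, such that
$$\|y_k-y_{k'}\|^2\le\sum_{k'<q\le k}w_q\qquad(k'<k).$$
The sequence $y_k=(F(u^k)-F(u^0))/(r\rho)$ is admissible with $w_q=\rho^{-2}\sum_l\rho_l\|u_l^q-u_l^{q-1}\|$.

Given a unit vector $v$, let $z_k$ retain the blocks $v_i$ with $1\le k(i)\le k$ and be zero elsewhere. Its increments are orthogonal, so $z$ is admissible too. By duality, it suffices to prove
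$$\sum_{k=1}^m\langle y_k,z_k-z_{k-1}\rangle\le\Lambda_m.\tag{2}$$

Extend $y$ to have period $2m$ by setting $y_{m+k}=(1-k/m)y_m$ for $1\le k\le m$, and extend $z$ likewise. Summing (2) over a full period changes its left side by at most $1/2$. By Parseval's identity and Cauchy-Schwarz, the full sum is at most $\sqrt{\mathcal E(y)\mathcal E(z)}$, where
$$\mathcal E(y)=\sum_\omega|1-e^{\mathrm i\omega}|\,\|\hat y(\omega)\|^2$$
and $\hat y$ is the unitary discrete Fourier transform. The Fourier series
$$|1-e^{\mathrm i\omega}|=\frac4\pi\sum_{p\ge1}\frac{|1-e^{\mathrm ip\omega}|^2}{4p^2-1}$$
gives
$$\pi\mathcal E(y)=\sum_{p\ge1}\frac{4\Delta_p}{4p^2-1},\qquad\Delta_p=\sum_{k=1}^{2m}\|y_{k+p}-y_k\|^2.$$

For $p\le m$, split each run of $p$ increments into original and appended increments. The original ones are consecutive, and each lies in $p$ runs. The squared norms of their sums therefore total at most $p$. Each appended increment has norm at most $1/m$, so the corresponding total for them is at most $p^2/m$. Thus $\Delta_p\le(\sqrt p+p/\sqrt m)^2$.

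For $p>m$ we have $\Delta_p\le2m$, because the extended sequence has diameter at most one. Using $\frac{4p}{4p^2-1}\le\frac1p+\frac1{3p^3}$ and $4p^2-1\ge3p^2$,
$$\begin{aligned}\pi\mathcal E(y)&\le\ln m+\frac32+\frac43\sum_{p\le m}\Big(\frac2{\sqrt{pm}}+\frac1m\Big)+\sum_{p>m}\frac{8m}{4p^2-1}\\&\le\ln m+\frac32+\frac{20}3+2<\ln m+\frac{7\pi}2 .\end{aligned}$$
The same bound holds for $z$, which proves (2). ∎

Write $T=\tau_{\max}$. Along a solution we omit the jump index, set $g(t)=0$ for $t<0$, and define the gradient error $\epsilon(t)=g(t)-\nabla L(x(t))$ for $t\ge0$.

**Lemma 3.** *Suppose (1) holds. For a maximal solution, let $t_0=0$ if it is matched and $t_0=3T$ otherwise. Then, for $t_0\le a\le b$,*
$$\int_a^b\|\epsilon\|^2dt\le e^{-3\beta T}\int_{a-3T}^b\|g\|^2dt .$$

*Proof:* For a matched solution, count $(0,0)$ as a tick of every agent. Let $m=\lceil\Gamma\rceil$, and divide time into windows $W_p=[pT/m,(p+1)T/m)$, $p\ge0$. Let $\bar\eta^p$ be the value of $\eta$ at the start of $W_p$, before any jumps at that instant.

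Fix a non-jump time $t\in[a,b]$. The latest tick of agent $i$ lies in $[t-T,t]$. Denote its snapshot by $\eta^{i,t}$ and its window index by $p_i(t)$. Since $g_i(t)=\mu\eta_i(t)+F_i(\eta^{i,t})$, we have $\epsilon=\epsilon^{(1)}+\epsilon^{(2)}+\epsilon^{(3)}$, where
$$\begin{aligned}\epsilon_i^{(1)}&=\nabla_iL(\eta(t))-\nabla_iL(x(t)),\\ \epsilon_i^{(2)}&=F_i(\bar\eta^{p_i(t)})-F_i(\eta(t)),\\ \epsilon_i^{(3)}&=F_i(\eta^{i,t})-F_i(\bar\eta^{p_i(t)}).\end{aligned}$$
By the choice of $t_0$, each jump of $\eta_l$ used below follows an earlier tick of agent $l$. It therefore equals $-\int g_l\,dt$ over the holding interval between the two ticks. Put $P=\int_{a-3T}^b\|g\|^2dt$.

*First term.* We have $\|\eta_i(t)-x_i(t)\|\le T\|g_i(t)\|$, so $\int_a^b\|\epsilon^{(1)}\|^2\le(KT)^2P$.

*Second term.* At most $m+1$ windows meet $[t-T,t]$, and all start after $t-2T$. Apply Lemma 2 to $\eta(t)$ followed by their values $\bar\eta^p$ in reverse time order. Here $\rho_l\le\int_{t-3T}^t\|g_l\|$, so
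$$\|\epsilon^{(2)}(t)\|^2\le3Tr^2\Lambda_{m+1}^2\int_{t-3T}^t\|g\|^2 .$$
Integration gives $\int_a^b\|\epsilon^{(2)}\|^2\le(3Tr\Lambda_{m+1})^2P$.

*Third term.* Let $T'=(1+1/m)T$, and consider a window $W_p$ meeting $[a-T,b]$. Let $\bar\epsilon_{i,p}$ be the maximum of $\|F_i(u)-F_i(\bar\eta^p)\|$ over the snapshots $u$ of agent $i$ in $W_p\cap[0,b]$, or zero if there are none. Let $I_{l,p}$ be the union of the holding intervals of agent $l$ that end in $W_p\cap[0,b]$. Its length is at most $T'$.

Choose one maximizing snapshot for each agent that has one. Apply Lemma 2 to $\bar\eta^p$ followed by these at most $N$ snapshots in time order. This gives
$$\sum_i\bar\epsilon_{i,p}^{\,2}\le r^2\Gamma^2T'\sum_l\int_{I_{l,p}}\|g_l\|^2 .$$
For fixed $l$, the intervals $I_{l,p}$ have disjoint interiors and lie in $[a-3T,b]$. Also, $\{t:p_i(t)=p\}$ has length at most $T'$. Summing over windows yields $\int_a^b\|\epsilon^{(3)}\|^2\le(T'r\Gamma)^2P$.

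Combining the three terms, $\int_a^b\|\epsilon\|^2\le\vartheta^2P$, where
$$\begin{aligned}\vartheta&=T\big(K+3r\Lambda_{m+1}+(1+1/m)r\Gamma\big)\\&\le T\big(K+13r+r\Gamma+r\ln(\Gamma+2)\big).\end{aligned}$$
By (1), $\vartheta\le1-T(7K-13r)\le1-7\beta T\le e^{-3\beta T/2}$. ∎

### C. Exponential Convergence

We treat matched solutions first and then remove that restriction.

**Proposition 1.** *If (1) holds, every matched maximal solution satisfies*
$$\|x(t)-x^*\|\le\sqrt{K/\beta}\;e^{-\beta t/2}\,\|x(0)-x^*\|.$$

*Proof:* Consider any maximal solution, and let $V(t)=L(x(t))-L(x^*)$, which is unchanged by jumps. Strong convexity gives $\|\nabla L(x)\|^2\ge2\beta V$. During flows,
$$\dot V=\tfrac12\big(\|\epsilon\|^2-\|g\|^2-\|\nabla L(x)\|^2\big)\le-\beta V+\tfrac12\big(\|\epsilon\|^2-\|g\|^2\big).$$
Fix $b\ge t_0$. Apply Lemma 3 on $[\max\{a,t_0\},b]$, multiply by $\beta e^{\beta a}$, and integrate over $a\in(-\infty,b]$. Fubini's theorem gives
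$$\int_{t_0}^be^{\beta t}\|\epsilon\|^2dt\le\int_0^be^{\beta t}\|g\|^2dt .$$
Consequently,
$$e^{\beta b}V(b)\le V(0)+\frac12\int_0^{t_0}e^{\beta t}\|\epsilon\|^2dt.\tag{3}$$
For matched solutions $t_0=0$, and the claim follows from $\frac\beta2\|x-x^*\|^2\le V\le\frac K2\|x-x^*\|^2$. ∎

**Theorem 1 (Exponential Convergence).** *Let $L$ satisfy Assumption 1 and have degree at most $d$, and suppose (1) holds. There is a constant $c_0$, depending only on $\beta,K,N,\tau_{\min},\tau_{\max}$, such that every solution satisfies*
$$|\phi(t,j)|_{\mathcal A}\le c_0\,e^{-\beta t/2}\,|\phi(0,0)|_{\mathcal A}.$$

*Proof:* Each jump and each interval of flow multiplies $|\phi|_{\mathcal A}$ by at most a constant depending on $K$ and $T$. Lemma 1 therefore proves the claim for $t\le3T$, and bounds the right side of (3) by a constant times $|\phi(0,0)|_{\mathcal A}^2$. This gives the required decay of $x-x^*$.

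For $t>3T$, every block of $\eta(t)$ and of each agent's latest snapshot is a value of the corresponding block of $x$ during $[t-2T,t]$. Hence $\eta-x^*$ and $g$ decay at the same rate. ∎

## VI. Divergence Analysis

We now show that both leading constants in (1) are optimal. We reduce periodic solutions to a recursion, construct two families of objectives, and locate an unstable mode.

### A. Timers with a Common Period

Take scalar blocks and $L(x)=\frac12x^TQx$. Let every timer reset to $h$, with initial values $0<\varphi_1<\dots<\varphi_N<h$. Put $y_i^k=x_i(\varphi_i+kh)$ for $k\ge0$, and $y^{-1}=\eta(0,0)$.

Write $Q=Q_\le+Q_>$, where $Q_>$ is the strictly upper triangular part. Agent $i$ sees the current round's broadcasts from agents $l\le i$ and the preceding round's from the others. Its samples and positions thus obey
$$g^k=Q_\le y^k+Q_>y^{k-1},\qquad y^{k+1}=y^k-hg^k.\tag{4}$$
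The sizes of the offsets do not appear in (4). For any square matrix $H$ and $s\in\mathbb C$, define $H(s)=H_\le+e^{-s}H_>$.

It is convenient to construct complex Hermitian matrices $H$. The *real form* $Q$ of $H$ replaces each entry $a+\mathrm ib$ by $\left(\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right)$. It is symmetric and has the same eigenvalues as $H$. Since the diagonal of $H$ is real,
$$Q(s)\big(v\otimes(1,-\mathrm i)^T\big)=(H(s)v)\otimes(1,-\mathrm i)^T .$$
Thus every eigenvalue of $H(s)$ is an eigenvalue of $Q(s)$. To obtain odd $N$, we append one uncoupled agent with curvature $\mu$.

### B. Two Families of Objectives

Let $\mathcal R=\{s:0\le\operatorname{Re}s\le1,\ |\operatorname{Im}s-\pi/2|\le1/2\}$.

**Definition 1.** A family of Hermitian matrices $H_\theta$, $\theta\in[-1,1]$, with spectra in $[\beta,K]$ has *gain $c$* if each $H_\theta(s)$ has an eigenvalue $\lambda_\theta(s)$, holomorphic near $\mathcal R$, such that
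$$\big|\lambda_\theta(s)+\mathrm i\theta rc\,(1-e^{-s})\big|\le\tfrac32K\qquad(s\in\mathcal R).\tag{5}$$

**Lemma 4.** *For each $M\ge3$, there is a family of $M\times M$ matrices with gain $c_M\ge\frac1\pi\ln\frac M\pi$.*

*Proof:* Let $J$ have all entries $1/M$. Let $A$ have zero diagonal and entries $A_{kl}=-\frac{\mathrm i}M\cot\frac{\pi(k-l)}M$ for $k\ne l$. Set
$$H_\theta=\mu I-rJ+\theta rA.\tag{6}$$
The Hermitian circulant $A$ annihilates constant vectors. The classical identity
$$\sum_{p=1}^{M-1}\cot\frac{\pi p}M\,\sin\frac{2\pi\nu p}M=M-2\nu\qquad(1\le\nu<M)$$
shows that its other eigenvalues are $2\nu/M-1$. Hence $H_\theta$ has spectrum in $[\beta,K]$.

Direct substitution shows that $(e^{sk/M})_{k=1}^M$ is an eigenvector of $H_\theta(s)$, with eigenvalue
$$\lambda_\theta(s)=\mu-rE(s)-\mathrm i\theta r\Phi(s),\tag{7}$$
where
$$E(s)=\frac1M\sum_{p=0}^{M-1}e^{-sp/M},\qquad\Phi(s)=\frac1M\sum_{1\le p<M/2}\cot\frac{\pi p}M\,\big(e^{-sp/M}-e^{-s(1-p/M)}\big).$$
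Define
$$c_M=\frac1M\sum_{1\le p<M/2}\cot\frac{\pi p}M\ \ge\ \int_{1/M}^{1/2}\cot(\pi u)\,du\ \ge\ \frac1\pi\ln\frac M\pi .$$
For $s\in\mathcal R$, the function $u\mapsto e^{-su}$ is $|s|$-Lipschitz on $[0,1]$. Together with $\cot u\le1/u$, this gives
$$|\Phi(s)-c_M(1-e^{-s})|\le|s|/\pi\le1 .$$
Since also $|E(s)|\le1$, the left side of (5) is at most $\mu+2r\le\frac32K$. ∎

**Lemma 5.** *For each $d\ge1$, there is a family of $2^d\times2^d$ matrices with gain $\sqrt d/2$ whose real forms define objectives of degree at most $d$.*

*Proof:* Starting from the $1\times1$ matrix $B_0=0$, define
$$B_k=B_{k-1}\otimes Y+I\otimes X,\qquad X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad Y=\begin{pmatrix}0&-\mathrm i\\\mathrm i&0\end{pmatrix}.$$
Since $XY=-YX$, we have $B_k^2=kI$. Each $B_k$ is Hermitian with zero diagonal. Each of its rows has $k$ nonzero entries, all in $\{\pm1,\pm\mathrm i\}$. Therefore $H_\theta=\mu I+\theta rB_d/\sqrt d$ has the required spectrum and degree.

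Put $\zeta=-e^{-s}$. Because $B_{k-1}$ has zero diagonal,
$$B_k(s)=B_{k-1}(s)\otimes Y+I\otimes X(s).$$
If $B_{k-1}(s)v=-\mathrm i\omega v$, then $B_k(s)$ acts on $v\otimes\mathbb C^2$ as $\left(\begin{smallmatrix}0&-(\omega+\zeta)\\\omega+1&0\end{smallmatrix}\right)$. Hence $-\mathrm i\omega_k$ is an eigenvalue of $B_k(s)$, where
$$\omega_0=0,\qquad\omega_k=\sqrt{\omega_{k-1}+1}\,\sqrt{\omega_{k-1}+\zeta},$$
using principal square roots. For $0<\operatorname{Im}s<\pi$, let $\psi=\arg\zeta\in(0,\pi)$. By induction, the radicands are nonzero and lie in the convex sector $0\le\arg w\le\psi$. Thus each $\omega_k$ is holomorphic in this strip.

Let $\ell(w)=\operatorname{Re}(e^{-\mathrm i\psi/2}w)$. For $a,b$ in the sector, the inequality $\cos^2\frac{u+u'}2\ge\cos u\cos u'$ implies
$$\ell(\sqrt a\sqrt b)\ge\sqrt{\ell(a)\ell(b)} .$$
On $\mathcal R$ we have
$$\delta:=\sqrt{\ell(1)\ell(\zeta)}=|\zeta|^{1/2}\cos\frac\psi2\ge0.3,\qquad|1-\zeta|^2\le3 .$$
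Take $a=\omega_{k-1}+1$ and $b=\omega_{k-1}+\zeta$. Cauchy-Schwarz and induction give
$$\ell(\omega_k)\ge\sqrt{\ell(a)\ell(b)}\ge\ell(\omega_{k-1})+\delta\ge k\delta .$$
It follows that $|a+b+2\omega_k|\ge4k\delta$, and so
$$\Big|\omega_k-\omega_{k-1}-\frac{1+\zeta}2\Big|=\frac{|1-\zeta|^2}{2|a+b+2\omega_k|}\le\frac5{4k}.$$
Since $\sum_{k\le d}1/k\le\pi\sqrt{d/6}$, summation gives $|\omega_d-\frac d2(1-e^{-s})|\le2\sqrt d$. For $\lambda_\theta=\mu-\mathrm i\theta r\omega_d/\sqrt d$, the left side of (5) is again at most $\mu+2r$. ∎

### C. The Communication Threshold

**Proposition 2.** *Suppose a family has gain $c$, and $5K\le1/h\le rc-3K$. Then one of its real forms $Q$ has the following property. For all sufficiently small offsets $0<\varphi_1<\dots<\varphi_N$, the matched solution of period $h$ is unbounded for every $x(0)$ outside a proper linear subspace.*

*Proof:* Choose $\theta\in(0,1]$ so that $\gamma:=h\theta rc=1+3hK$. Then $0<\ln\gamma<1/2$. By (5), on $\mathcal R$,
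$$\big|e^s-1+h\lambda_\theta(s)-(1-e^{-s})(e^s-\mathrm i\gamma)\big|\le\tfrac32hK .$$
The disc with center $s_0=\ln\gamma+\mathrm i\pi/2$ and radius $\ln\gamma$ lies in $\mathcal R$. On its boundary,
$$|1-e^{-s}|\ge\cos\tfrac12>0.87,\qquad|e^s-\mathrm i\gamma|=\gamma|e^{s-s_0}-1|\ge0.7\,\gamma\ln\gamma .$$
The second bound uses $|e^u-1|\ge1+2|u|-e^{|u|}\ge0.7|u|$ for $|u|\le1/2$. Since $\gamma\ln\gamma\ge\gamma-1=3hK$, the product of these two bounds exceeds $1.8hK$.

By Rouché's theorem, $e^s-1+h\lambda_\theta(s)$ has a zero $s$ in the open disc. In particular, $z=e^s$ satisfies $|z|>1$.

Choose a complex vector $w\ne0$ with $w^T(I-hQ(s))=zw^T$, and define
$$\sigma_k=w^T(zy^k-hQ_>y^{k-1}).$$
Substituting (4) gives $\sigma_{k+1}=z\sigma_k$. For a matched solution, $y^{-1}=x(0)$ and $y^0=(I-\operatorname{diag}(\varphi)Q)x(0)$. Thus
$$\sigma_0=w^T\big(zI-hQ_>-z\operatorname{diag}(\varphi)Q\big)x(0).$$
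At $\varphi=0$, the matrix in parentheses is triangular with diagonal entries $z$. It is therefore invertible for all small $\varphi$. Outside a proper subspace, $\sigma_0\ne0$ and $|\sigma_k|$ grows exponentially. ∎

Let $\tau^*_N$ be the supremum of those $\tau_{\max}$ for which every maximal solution with $N$ agents converges to $\mathcal A$, for all $\tau_{\min}\in(0,\tau_{\max}]$, all block sizes, and all $L$ satisfying Assumption 1. Define $\bar\tau_d$ in the same way, allowing every $N$ but only objectives of degree at most $d$.

**Theorem 2 (Communication Threshold).** *For $0<\beta<K$, $N\ge6$, and $d\ge2$,*
$$\frac1{\tau_N^*}=\frac{K-\beta}{2\pi}\ln N+O(K\ln\ln N),\qquad\frac1{\bar\tau_d}=\frac{K-\beta}4\sqrt d+O(K\ln d),$$
*with absolute implied constants. The same formulas hold if one allows only quadratic objectives, scalar blocks, matched solutions, and timers with a common period whose offsets are below any prescribed positive number.*

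*Proof:* Theorem 1 gives both upper bounds on the reciprocals.

For the first lower bound, use Lemma 4 with $M=\lfloor N/2\rfloor\ge N/3$, so that $c_M\ge\frac1\pi\ln N-1$. Proposition 2 gives divergence whenever
$$5K\le\frac1h\le\frac r\pi\ln N-4K.\tag{8}$$
Divergence at period $h$ implies $\tau_N^*\le h$. Whether or not the range (8) is empty, we obtain $1/\tau_N^*\ge\frac r\pi\ln N-9K$.

Similarly, Lemma 5 gives divergence with $2^{d+1}$ agents whenever $5K\le1/h\le\frac r2\sqrt d-3K$. Hence $1/\bar\tau_d\ge\frac r2\sqrt d-8K$. All of these examples meet the additional restrictions in the statement. ∎

### D. Other Update Laws

One might try to avoid the factor $\ln N$ by adding momentum or filtering the samples. Keep the timers and the samples $g^k$ of Section VI-A, but let the agents choose their held velocities so that
$$y^{k+1}=\sum_{p=0}^{m}\big(a_py^{k-p}-b_pg^{k-p}\big),\qquad\sum_{p=0}^ma_p=1.\tag{9}$$
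The memory $m$ and the real scalars $a_p,b_p$ may depend on $\beta,K,N$. The normalization makes the minimizer an equilibrium wherever it lies. This class contains Algorithm 1 and the constant-parameter heavy-ball and Nesterov methods.

**Theorem 3 (Time-Invariant Linear Laws).** *Let $\alpha>0$. Suppose a law (9) with $N$ scalar agents achieves $\|y^k\|=O(e^{-\alpha k})$ from every initial history, for every $L(x)=\frac12x^TQx$ satisfying Assumption 1. Then*
$$\frac1\alpha\ \ge\ \frac{K-\beta}{2\pi\beta}\,\ln\frac N{26}.$$

*Proof:* We may assume $N>26$. Use the family (6) with $M=\lfloor N/2\rfloor$, and define the entire functions
$$b(s)=\sum_pb_pe^{-ps},\qquad\chi_\theta(s)=e^s-\sum_pa_pe^{-ps}+b(s)\lambda_\theta(s).$$
A zero $s$ of $\chi_\theta$ gives a nonzero solution $y^k=e^{sk}v$ of (9), whose real and imaginary parts are real solutions. Hence no $\chi_\theta$ with $\theta\in[-1,1]$ vanishes in the half-plane $\operatorname{Re}s>-\alpha$.

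There, (7) gives $\chi_\theta=\chi_0(1-\mathrm i\theta\Psi)$, where $\Psi=rb\Phi/\chi_0$. Thus $\Psi$ is holomorphic and takes values in
$$\Omega=\mathbb C\setminus\{\mathrm iu:u\in\mathbb R,\ |u|\ge1\}.$$
Moreover, $\chi_0(0)=\beta b(0)\ne0$ and $\Phi(0)=0$. Therefore
$$\Psi(0)=0,\qquad\Psi'(0)=r\Phi'(0)/\beta,$$
independently of the law.

The map $w\mapsto2w/(1-w^2)$ takes the unit disc conformally onto $\Omega$. The map $w\mapsto2\alpha w/(1-w)$ takes it conformally onto $\operatorname{Re}s>-\alpha$. Both fix zero, so Schwarz's lemma gives $\alpha|\Psi'(0)|\le1$. The proof is completed by
$$\Phi'(0)=\frac1M\sum_{1\le p<M/2}\Big(1-\frac{2p}M\Big)\cot\frac{\pi p}M\ \ge\ c_M-\frac1\pi\ \ge\ \frac1\pi\ln\frac N{26},$$
where we used $M\ge N/3$ and $3e\pi<26$. ∎

By Theorem 1, Algorithm 1 achieves $\alpha=\beta h/2$ at the largest period allowed by (1). This gives
$$\frac1\alpha\le\frac{K-\beta}{\pi\beta}\ln N+O\Big(\frac K\beta\ln\ln N\Big).$$
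For fixed $K>\beta$, it is therefore optimal among the laws (9) within a factor $2+o(1)$. By contrast, with a shared timer the heavy-ball method achieves $1/\alpha\le\frac12\sqrt{K/\beta}$ on quadratics for every $N$ [15].

Time invariance is needed in Theorem 3. Agents with a common tick count could stand still in every other round. Then $y^k=y^{k-1}$ in those rounds, and (4) supplies the exact gradient.

## VII. Numerical Evaluation

The following values are computed from the proved bounds, not from simulations.

The largest experiment in [1] has $\beta=2$, $K=4$, and $N=5000$. There, the theorem of [1] requires a shared timer and $\tau_{\max}<1/48$, and certifies an exponential rate below $1/16$. Theorem 1 permits separate timers and $\tau_{\max}\le1/41$, and certifies rate $1$. More generally, $\tau_{\max}\le1/(15K)$ satisfies (1) for every $\beta$ and every $N\le10^9$.

The divergent examples are far larger. For $\beta=2$, $K=4$, and $h=1/50$, an interval allowed in [1], condition (8) requires $\ln N\ge66\pi$. These examples rule out a size-independent theorem, while Theorem 1 shows that the loss is moderate at practical sizes.

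## VIII. Conclusion

For smooth, strongly convex objectives, we found the leading asymptotics of the worst-case communication threshold when agents broadcast and sample on their own timers. The required frequency grows like $\frac{K-\beta}{2\pi}\ln N$ in general and like $\frac{K-\beta}4\sqrt d$ under a degree bound. Arbitrarily small offsets already force both rates. The second-order terms, the factor of two for time-invariant linear laws, and constrained problems remain open.
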